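\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\sn}[1]{[\![#1]\!]}
\newcommand{\best}{\operatorname{top}}

\title{Indifferences Bound the Contested Pile\\ for Any Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AL method and its generalization GAL divide indivisible objects between two agents without envy, at the price of leaving a contested pile unallocated. We show that indifferences keep this pile small for every number $n$ of agents. Suppose that the agents have weak orders over bundles of a given size, and that exchanging one object moves a bundle by at most $U$ indifference classes. We prove that an exactly envy-free assignment of such bundles exists once the number of spare objects exceeds a polynomial in $n$ and $U$, however large the bundles are. In particular, for integer utilities with marginal values in $[-U,U]$, polynomially many objects in $n$ and $U$ need to be left out. Neither additivity nor monotonicity is assumed, and $n$ need not be a prime power. This is an existence result. For weak orders over single objects with at most $k$ classes each, we also compute in polynomial time an SD envy-free and locally Pareto optimal assignment that leaves at most $k(n-1)$ objects, which is tight.
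\end{abstract}

\section{Introduction}

When $m$ indivisible objects are divided among $n$ agents, envy often cannot be avoided unless some objects are withheld. The AL method of Brams, Kilgour, and Klamler (2014) builds on this observation. It gives two agents an envy-free assignment and places the remaining objects in a \emph{contested pile}. Such an outcome is useful only if the pile is small. If the two agents have the same strict ranking, AL allocates nothing.

Aziz (2014) extended AL to weak preferences and named the extension GAL. He pointed out that ties can change the picture completely: if all objects are tied, GAL withholds at most one. He left the extension to more agents open. This raises a question that is prior to any algorithm. \emph{Do indifferences guarantee an envy-free assignment with a small contested pile, whatever the numbers of agents and objects?}

We give a positive answer in a model that allows complements, substitutes and chores. Each agent ranks bundles by a weak order. The order has \emph{resolution} at most $U$ if exchanging one object of a bundle for another moves the bundle by at most $U$ indifference classes. The number of classes may still grow with $m$. For instance, an integer utility function with marginal values in $[-U,U]$ has resolution at most $2U$. Our main result is the following.

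\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all integers $n\ge2$, $r\ge1$ and $U\ge1$. Suppose that each of $n$ agents has a weak order of resolution at most $U$ over the bundles of $r$ objects. If
\[ m\ \ge\ nr+C\,n^{30}U^{7/2},\]
then there is an envy-free assignment in which every agent receives exactly $r$ objects.
\end{theorem}

The number of spare objects does not depend on $r$. Hence, for integer utilities with bounded marginal values, all but a bounded number of objects can be allocated with no envy at all (Corollary~\ref{cor:util}). We have not optimized the exponents, but at least $U(n-1)$ spare objects can be necessary (Proposition~\ref{prop:lower}).

Even for identical preferences, the statement is a relative of the Lov\'asz--Kneser theorem, so one expects a Borsuk--Ulam argument. Arguments of that kind normally need the number of parts to be a prime power. We use a trace computation instead, which works for every $n$ but balances functions only approximately. The other half of the proof turns approximate balance into exact envy-freeness.

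The proof of Theorem~\ref{thm:main} gives no efficient algorithm. In the model of GAL, where agents rank single objects, we obtain both an algorithm and the exact bound.

\begin{theorem}\label{thm:objects}
Suppose that each of $n$ agents has a weak order over the objects with at most $k$ indifference classes. Then an SD envy-free and locally Pareto optimal assignment that leaves at most $k(n-1)$ objects unallocated can be computed in polynomial time. For all $n$ and $k$, there are instances in which every SD envy-free assignment leaves at least $k(n-1)$ objects.
\end{theorem}

\section{Related work}

For three agents with rankings over objects, it is NP-hard to decide whether the contested pile can be empty (Aziz, Schlotter, and Walsh, 2016). Dorn, de Haan, and Schlotter (2021) study the smallest pile under proportionality. Gan, Suksompong, and Voudouris (2019) treat envy-freeness with one object per agent by repeatedly deleting over-demanded objects. Our algorithm for Theorem~\ref{thm:objects} combines their idea with the simultaneous eating of Bogomolnaia and Moulin (2001) and Katta and Sethuraman (2006).

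For general preferences over bundles, the closest published result that we know is due to Tao, Wu, Yu, and Zhou (2023). For chores with marginal costs in $\{0,1\}$, they compute an envy-free assignment that leaves at most $n-1$ chores. Their bound is sharper than ours and constructive, but it is specific to binary marginal values. Other guarantees that are independent of $m$ relax envy-freeness (Chaudhury et al., 2021) or use money (Brustle et al., 2020).

Alon, Frankl, and Lov\'asz (1986), extending Lov\'asz (1978), proved that if $m\ge nr+(k-1)(n-1)$, then every $k$-colouring of the $r$-sets has $n$ disjoint sets of one colour. If each agent has at most $k$ classes of bundles, we can colour a bundle by its vector of classes. This gives an envy-free assignment with $(k^n-1)(n-1)$ spare objects. Theorem~\ref{thm:main} makes that bound polynomial, and it replaces the total number of classes by the resolution.

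Haviv (2023) relates Kneser hypergraphs to consensus division. Hollender et al.\ (2025) and Dupr\'e la Tour and Fujii (2025) balance non-additive Lipschitz set functions approximately, when the number of parts is a prime and a prime power respectively. The topological obstruction behind these results vanishes for other numbers of parts (\"Ozaydin, 1987). Like Hollender et al., we encode preferences by distances in the hypercube. Our trace argument borrows from the index method of Gromov and Lawson (1980), in which a Dirac operator with a spectral gap is twisted by a slowly varying map. Huang (2019) is a precedent for using anticommuting operators on the hypercube.

\section{Preliminaries}

Let $N=\{1,\dots,n\}$ be the set of agents and $O$ the set of $m$ objects. An \emph{assignment} $p$ gives pairwise disjoint bundles $p(i)\subseteq O$ to the agents. The objects that are left over form the contested pile. Vectors are compared coordinatewise, and $\one$ is the all-ones vector. A function on subsets of $O$ is \emph{$L$-Lipschitz} if adding or removing one object changes it by at most $L$.

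Let $\cR$ be the family of subsets of $O$ of size $r$, which we call $r$-sets. Number the indifference classes of agent $i$ consecutively from worst to best, and let $v_i(B)$ be the number of the class of $B\in\cR$. Write $v=(v_1,\dots,v_n)$.

\begin{definition}[Resolution and envy-freeness]
Agent $i$ has \emph{resolution at most $U$} if $|v_i(B)-v_i(B')|\le U$ whenever $B,B'\in\cR$ and $|B\setminus B'|=1$. An assignment of $r$-sets is \emph{envy-free} if $v_i(p(i))\ge v_i(p(j))$ for all $i,j\in N$.
\end{definition}

Any two $r$-subsets of a set $A$ are connected by at most $|A|-r$ exchanges inside $A$. Their values $v_i$ therefore differ by at most $U(|A|-r)$.

\begin{definition}[Blocking number]
A set $T\subseteq O$ \emph{blocks} a family $\cF\subseteq\cR$ in $A\subseteq O$ if $A\setminus T$ contains no member of $\cF$. The smallest size of such a set is denoted by $h_A(\cF)$.
\end{definition}

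We use two immediate facts throughout. First, if $\cF\subseteq\cF_1\cup\cF_2$, then $h_A(\cF)\le h_A(\cF_1)+h_A(\cF_2)$. Second, $A\mapsto h_A(\cF)$ is $1$-Lipschitz, because the object in which two sets differ can be added to a blocking set.

\begin{definition}[Caps]
A \emph{cap} is a vector $\gamma\in\Z^n$. Let
\[ \cB(\gamma)=\{B\in\cR: v(B)\le\gamma\},\qquad \cC_i(\gamma)=\{B\in\cB(\gamma): v_i(B)=\gamma_i\}.\]
The \emph{strength} of $\gamma$ in $A$ is $\rho_A(\gamma)=\min_{i\in N}h_A(\cC_i(\gamma))$.
\end{definition}

\begin{lemma}\label{lem:caps}
\emph{(i)} If one cap has positive strength in each of $n$ disjoint sets, then there is an envy-free assignment of $r$-sets.

\emph{(ii)} The coordinatewise maximum $\gamma\vee\gamma'$ satisfies $\rho_A(\gamma\vee\gamma')\ge\min\{\rho_A(\gamma),\rho_A(\gamma')\}$.
\end{lemma}
\begin{proof}
(i) Give agent $i$ a member of $\cC_i(\gamma)$ contained in the $i$th set. Then $v_i(p(i))=\gamma_i\ge v_i(p(j))$ for all $j$.

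(ii) If $\gamma_i\ge\gamma'_i$, then $\cC_i(\gamma)\subseteq\cC_i(\gamma\vee\gamma')$. The other case is symmetric.
\end{proof}

\section{Bounding the contested pile}

We first describe the argument informally. We look for a partition of $O$ into $n$ parts, each with slightly more than $r$ objects, and a cap that has positive strength in all of them. Strength is $1$-Lipschitz. So a cap that is very strong in one part has positive strength in the others, provided that its strength is roughly balanced among the parts. However, there are too many caps to balance all of them.

We therefore associate with each set $A$ a location $c(A)$ near which a strong cap can be found. Stronger caps need more spare objects, and these allow the values to drift further. The key point is that the Lipschitz constant of $c$ can nevertheless be kept independent of the strength required. We then find a partition whose parts have nearby locations and agree on the strengths of the nearby caps.

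\subsection{Locating a strong cap}

Fix a positive integer $t$, assume $m\ge r+4n^2t$, and put $L=13n^3U$. Call $A\subseteq O$ \emph{regular} if
\[ 4n^2t\le |A|-r\le 6n^2t.\]
For $u\in\Z^n$, define
\[ \cE_i(u)=\{B\in\cB(u+U\one): v_i(B)>u_i\},\qquad \cT_i(u)=\{B\in\cB(u+U\one): v_i(B)\ge u_i\}.\]
For a real number $\lambda>0$, let $\Phi_{A,\lambda}(u)$ be obtained from $u$ by adding $1$ to every coordinate $i$ with $h_A(\cE_i(u))\ge\lambda$.

The map $\Phi_{A,\lambda}$ preserves the coordinatewise order. Indeed, let $u\le u'$. If $u_i<u'_i$, then $\Phi_{A,\lambda}(u)_i\le u'_i$. If $u_i=u'_i$, then $\cE_i(u)\subseteq\cE_i(u')$.

Algorithm~\ref{alg:cap} raises a cap at bounded speed while its threshold slowly falls from about $2t$ to $t$. Its first line is well defined because $h_A(\cR)=|A|-r+1\ge3nt$.

\begin{algorithm}[h]
\caption{Location of a regular set $A$}\label{alg:cap}
\begin{algorithmic}[1]
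\STATE For each $i$, let $a_i(A)$ be the largest integer $a$ with $h_A(\{B\in\cR:v_i(B)\ge a\})\ge3nt$
\STATE $u\leftarrow a(A)$
\FOR{$\sigma=Lt-1,Lt-2,\dots,0$}
\STATE $u\leftarrow\Phi_{A,\,t+\sigma/L}(u)$ \quad (step $\sigma$)
\ENDFOR
\RETURN $c(A)=u$
\end{algorithmic}
\end{algorithm}

Call a step \emph{idle} if it does not change $u$. Put $J=6n^3Ut$, and note that $Lt\ge2J+1$.

\begin{lemma}\label{lem:idle}
For regular $A$, at most $J$ steps are not idle. If a step at the vector $u$ is idle, then $h_A(\cR\setminus\cB(u))<2nt$.
\end{lemma}
\begin{proof}
Coordinate $i$ starts at or above the minimum of $v_i$ over the $r$-subsets of $A$. It is never raised above their maximum. So it is raised at most $U(|A|-r)\le6n^2tU$ times, which proves the first claim.

At an idle step, $h_A(\cE_i(u))<2t$ for every $i$. Hence some set $T$ with $|T|<2nt$ blocks all the families $\cE_i(u)$. By the definition of $a(A)$, some set $T'$ with $|T'|<3n^2t$ blocks $\cR\setminus\cB(a(A))$. Since $|T|+|T'|\le4n^2t$, the set $A\setminus(T\cup T')$ contains an $r$-set $B$. It satisfies $v(B)\le a(A)\le u$.

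Suppose that $A\setminus T$ contains an $r$-set outside $\cB(u)$. Move from $B$ to that set by exchanges inside $A\setminus T$. The first set on the way that is outside $\cB(u)$ lies in $\cB(u+U\one)$, and hence in some $\cE_i(u)$. This contradicts the choice of $T$. Thus $T$ blocks $\cR\setminus\cB(u)$.
\end{proof}

\begin{proposition}\label{prop:location}
There is a map $c:2^O\to\Z^n$ with $L$-Lipschitz coordinates such that $h_A(\cT_i(c(A)))\ge t$ for every regular $A$ and every $i\in N$.
\end{proposition}
\begin{proof}
For regular $A$, let $c(A)$ be the output of Algorithm~\ref{alg:cap}.

\emph{The blocking numbers.} Suppose that coordinate $i$ is raised at some step, and let $u$ be the vector just before it is raised for the last time. Then $\cE_i(u)\subseteq\cT_i(c(A))$ and $h_A(\cE_i(u))\ge t$.

Suppose instead that it is never raised, so that $c_i(A)=a_i(A)$. Let $u$ be the vector at an idle step. Every $r$-set $B$ with $v_i(B)\ge a_i(A)$ lies in $\cT_i(c(A))$ or in $\cR\setminus\cB(u)$. By Lemma~\ref{lem:idle}, $h_A(\cT_i(c(A)))\ge3nt-2nt\ge t$.

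\emph{The Lipschitz property.} Let $A$ and $A'$ be regular sets that differ in one object. We show that the run on $A'$ can imitate all but the last $L$ steps of the run on $A$.

One of the first $J+1$ steps of the run on $A'$ is idle, say at $u'$. By Lemma~\ref{lem:idle}, $h_A(\cR\setminus\cB(u'))\le2nt<3nt$. This forces $a(A)\le u'$. So after step $Lt-J-1$, the run on $A'$ is at or above $a(A)$.

Let $\sigma_1>\dots>\sigma_\ell$ be the steps of the run on $A$ that are not idle and have index at least $L$. Then $\ell\le J$. Let $u^e$ be the vector after step $\sigma_e$, and let $u^0=a(A)$. Put
\[ \sigma'_e=\min\{\sigma_e-L,\ Lt-J-1-e\}\qquad(1\le e\le\ell).\]
These indices are strictly decreasing, nonnegative, and smaller than $Lt-J-1$. The threshold at step $\sigma'_e$ is lower by at least $1$ than that at step $\sigma_e$. Since $h_{A'}\ge h_A-1$, we get
\[ \Phi_{A',\,t+\sigma'_e/L}(u^{e-1})\ \ge\ \Phi_{A,\,t+\sigma_e/L}(u^{e-1})\ =\ u^e.\]
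Steps preserve the order and never lower a coordinate. By induction on $e$, the run on $A'$ is therefore at or above $u^e$ after step $\sigma'_e$. Hence $c(A')\ge u^\ell\ge c(A)-L\one$. By symmetry, $|c_i(A)-c_i(A')|\le L$ for all $i$.

\emph{Extension to all sets.} Any two regular sets $A,A'$ are joined through regular sets by $|A\triangle A'|$ additions and removals. Indeed, whenever both an addition and a removal are still due, at least one of them preserves regularity. Thus $|c_i(A)-c_i(A')|\le L|A\triangle A'|$. The formula
\[ c_i(A)=\min_{A'\text{ regular}}\bigl(c_i(A')+L|A\triangle A'|\bigr)\]
now gives an $L$-Lipschitz extension to all subsets of $O$.
\end{proof}

The next lemma finds a strong cap in any box that surrounds the location.

\begin{lemma}\label{lem:exact}
Let $W$ and $s$ be positive integers with $t\ge(nW+1)s$. Let $A$ be regular, and let $b\in\Z^n$ satisfy $b-W\one\le c(A)\le b-U\one$. Then some cap $\gamma$ with $c(A)\le\gamma\le b$ has $\rho_A(\gamma)\ge s$.
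\end{lemma}
\begin{proof}
Start with $\gamma=b$ and $T=\emptyset$. While $h_A(\cC_i(\gamma))<s$ for some $i$, add to $T$ a smallest set that blocks $\cC_i(\gamma)$ in $A$, and decrease $\gamma_i$ by $1$. Throughout this process, every member of $\cB(b)$ contained in $A\setminus T$ belongs to $\cB(\gamma)$.

Suppose that some $\gamma_i$ falls below $c_i(A)$, and consider the first time this happens. At most $nW+1$ decreases have been made, so $|T|<t$. By Proposition~\ref{prop:location}, $A\setminus T$ contains a member $B$ of $\cT_i(c(A))\subseteq\cB(b)$. But $v_i(B)\ge c_i(A)>\gamma_i$, a contradiction. Hence the process stops at a cap as required.
\end{proof}

\subsection{Balancing the parts}

This subsection does not involve preferences. Let $X=\Z_n^O$, with the Hamming distance. A point $x\in X$ is a partition of $O$ into the parts $A_j(x)=\{o:x_o=j\}$ for $j\in\Z_n$. The \emph{shift} $g$ adds $1$ to every coordinate of $x$, and so permutes the parts cyclically. It acts on functions on $X$ by $(g\xi)(x)=\xi(g^{-1}x)$. For $f:X\to\R$, let $\operatorname{Lip}(f)$ be the largest change of $f$ between points at distance $1$.

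\begin{lemma}\label{lem:operator}
There are a finite-dimensional complex Hilbert space $S$ and a self-adjoint operator $K$ on the space $\ell^2(X;S)$ of functions $X\to S$ such that:
\begin{enumerate}
\item[(i)] $K$ commutes with $g$, and its spectrum lies in $\{0\}\cup[1,2]$;
\item[(ii)] the matrix block $K(x,x')$ is zero whenever $x$ and $x'$ are at distance more than $2$;
\item[(iii)] the trace of $g$ on the image of $K$ is nonzero.
\end{enumerate}
\end{lemma}
\begin{proof}
We use a weighted form of the periodic resolution of a cyclic group. Let $Q_0,Q_1,\dots$ be copies of $\mathbb C^{\Z_n}$, and let $\Pi$ be the orthogonal projection onto the constant vectors. Put $\Pi_j=I-\Pi$ for even $j$ and $\Pi_j=\Pi$ for odd $j$. Define $\delta:Q_j\to Q_{j+1}$ by $\delta=\sqrt{j+1}\,\Pi_j$. Then
\[ \delta^2=0,\qquad \delta\delta^*+\delta^*\delta=jI+\Pi_j\ \text{ on }Q_j.\]

Number the objects $1,\dots,m$, and let
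\[ H^\ell=\bigoplus_{j_1+\dots+j_m=\ell}Q_{j_1}\otimes\dots\otimes Q_{j_m}.\]
This is the space $\ell^2(X;S_\ell)$, where $S_\ell$ has one orthonormal basis vector for each tuple $(j_1,\dots,j_m)$ in the sum. Let $\delta_o$ act as $\delta$ on factor $o$, with the sign $(-1)^{j_1+\dots+j_{o-1}}$. Put $\partial=\sum_o\delta_o$.

For $o\ne o'$, the operator $\delta_o$ anticommutes with $\delta_{o'}$ and $\delta_{o'}^*$. Hence $\partial^2=0$. Moreover, on $H^\ell$ the operator $\Delta=\partial\partial^*+\partial^*\partial$ equals $\ell I$ plus a sum of $m$ orthogonal projections. Its spectrum therefore lies in $[\ell,\ell+m]$.

It follows that the kernel of $\partial$ in $H^\ell$ equals $\partial H^{\ell-1}$ for $\ell\ge1$. In $H^0$, the kernel consists of the constant functions. The shift commutes with $\partial$. It permutes the standard basis of each $H^\ell$ without fixed points, so its trace there is $0$. Its trace on $\partial H^0$ is thus $-1$. Since $\partial H^\ell\cong H^\ell/\partial H^{\ell-1}$ for $\ell\ge1$, its trace on $\partial H^{m-1}$ is $(-1)^m$.

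Take $S=S_m$ and $K=\partial\partial^*/m$ on $H^m$. The image of $K$ is $\partial H^{m-1}$, and on this image $K=\Delta/m$. This proves (i) and (iii). Each term $\delta_o\delta_{o'}^*$ changes at most two coordinates of $x$, which proves (ii).
\end{proof}

Let $V$ be a finite-dimensional real inner product space, and let $\Lambda=\Lambda^{\rm even}\oplus\Lambda^{\rm odd}$ be the exterior algebra of its complexification. For $w\in V$, let $\kappa(w)$ be exterior multiplication by $w$ plus its adjoint. This operator is self-adjoint and linear in $w$. It exchanges $\Lambda^{\rm even}$ and $\Lambda^{\rm odd}$, and $\kappa(w)^2=|w|^2I$.

Given $y:X\to V$, let $Y$ be the operator on $\ell^2(X;S)\otimes\Lambda$ that acts at the point $x$ as $\kappa(y(x))$. We write $K$ also for $K\otimes I$. Using the operator norm, define the seminorm
\[ \sn{y}=\|KY-YK\|.\]

\begin{lemma}\label{lem:index}
Let $f:X\to\R$, $w\in V$ and $y:X\to V$.
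\begin{enumerate}
\item[(i)] $\sn{fw}\le2\operatorname{Lip}(f)\,|w|$.
\item[(ii)] $\sn{fy}\le2\operatorname{Lip}(f)\max|y|+\sn{y}\max|f|$.
\item[(iii)] If the supports of maps $y_b:X\to V$ are at pairwise distance more than $4$, then $\sn{\sum_by_b}\le\max_b\sn{y_b}$.
\item[(iv)] Suppose that $g$ also acts on $V$, as an orthogonal map with no nonzero fixed vector, and that $y(gx)=gy(x)$ for all $x$. Then $\min_x|y(x)|\le\sn{y}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use Bernstein's inequality (Boas, 1954, Chapter 11): a finite sum $F(\theta)=\sum_\omega\alpha_\omega e^{\mathrm i\omega\theta}$ with real frequencies $|\omega|\le\beta$ satisfies $|F'(0)|\le\beta\sup_{\theta\in\R}|F(\theta)|$. For unit vectors $\xi,\eta$, take
\[ F(\theta)=\langle e^{\mathrm i\theta f}(K-I)e^{-\mathrm i\theta f}\xi,\eta\rangle.\]
By Lemma~\ref{lem:operator}, $|F|\le1$ and we may take $\beta=2\operatorname{Lip}(f)$. Hence $\|Kf-fK\|\le2\operatorname{Lip}(f)$. This gives (i), and (ii) follows from the product rule for commutators.

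For (iii), the commutator of $y_b$ involves only points within distance $2$ of the support of $y_b$. These sets of points are disjoint, so the commutators form an orthogonal direct sum.

For (iv), let $G$ be the image of $K$ in $\ell^2(X;S)$, and let $P$ be the orthogonal projection onto $G\otimes\Lambda$. Every $\xi\in G\otimes\Lambda$ can be written as $K\eta$ with $\|\eta\|\le\|\xi\|$. Since $(I-P)K=0$,
\[ \|(I-P)Y\xi\|=\|(I-P)(YK-KY)\eta\|\le\sn{y}\,\|\xi\|.\]
On the other hand, $\|Y\xi\|\ge\min_x|y(x)|\,\|\xi\|$.

Assume for contradiction that $\min_x|y(x)|>\sn y$. Then $PY$ is injective on $G\otimes\Lambda$. It exchanges the even and odd parts, and it commutes with the simultaneous action of $g$ on both factors. Thus $g$ has the same trace on $G\otimes\Lambda^{\rm even}$ and on $G\otimes\Lambda^{\rm odd}$. But the difference of these traces is
\[ \operatorname{tr}(g|_G)\cdot\det(I-g|_V),\]
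and both factors are nonzero.
\end{proof}

We use Lemma~\ref{lem:index} to balance two kinds of functions at once. It is essential that the width $W$ below does not depend on $q$.

\begin{proposition}\label{prop:balance}
Let $d,q,L$ be positive integers, and put
\[ W=64nd(d+1)L,\qquad E=16n(d+1)q^{3/2}.\]
Let $c:2^O\to\R^d$ have $L$-Lipschitz coordinates. For each $b\in\Z^d$, let $\tau_b:2^O\to\R^q$ have $1$-Lipschitz coordinates. Then there are a partition of $O$ into parts $A_1,\dots,A_n$ and a vector $b\in\Z^d$ such that, for all $j$ and $j'$,
\[ b-W\one\le c(A_j)\le b-L\one\qquad\text{and}\qquad\|\tau_b(A_j)-\tau_b(A_{j'})\|_\infty<E.\]
\end{proposition}
\begin{proof}
Put $M=64ndL$, so that $W=(d+1)M$. Let $V_e$ be the space of real $n\times e$ matrices whose columns sum to zero. The shift acts on it by permuting the rows cyclically, and it has no nonzero fixed vector there.

For $F:2^O\to\R^e$, let $\bar F(x)$ be the average of the vectors $F(A_j(x))$. Let $\tilde F(x)\in V_e$ have the rows $F(A_j(x))-\bar F(x)$. Then $\bar F$ is invariant under $g$, and $\tilde F$ commutes with $g$.

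\emph{Cutoff functions.} For $a=0,\dots,d$, let $\Gamma_a=aM+W\Z$. For $b\in\Gamma_a^d$, define
\begin{align*}
\operatorname{depth}_b(x)&=\min_{1\le\alpha\le d}\ \min\{b_\alpha-\bar c_\alpha(x),\ \bar c_\alpha(x)-b_\alpha+W\},\\
\varphi_b(x)&=\min\bigl\{1,\max\{0,\ 4\operatorname{depth}_b(x)/M-1\}\bigr\}.
\end{align*}
Then $\operatorname{Lip}(\varphi_b)\le4L/M$. Let $b,b'\in\Gamma_a^d$ be distinct, and suppose $\varphi_b(x)>0$ and $\varphi_{b'}(x')>0$. Then $\bar c(x)$ and $\bar c(x')$ differ by more than $M/2$ in some coordinate. So the supports of $\varphi_b$ and $\varphi_{b'}$ are at distance more than $M/(2L)>4$.

A real number is at distance less than $M/2$ from at most one of the $d+1$ sets $\Gamma_a$. Since $\bar c(x)$ has only $d$ coordinates, for every $x$ there are $a$ and $b\in\Gamma_a^d$ with $\operatorname{depth}_b(x)\ge M/2$.

\emph{The map.} Let $z_b=\tilde\tau_b/\max\{E/2,|\tilde\tau_b|\}$, where $|\cdot|$ is the Euclidean norm. Define $y$ with values in $V=V_d\oplus V_q^{\,d+1}$ by
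\[ y=\Bigl(\frac8M\,\tilde c,\ \sum_{b\in\Gamma_0^d}\varphi_bz_b,\ \dots,\ \sum_{b\in\Gamma_d^d}\varphi_bz_b\Bigr).\]
The sums are finite because $X$ is finite, and $y$ commutes with $g$. We bound $\sn y$ one component at a time, regarding each component as a map into $V$.

Let $w_{j\alpha}$ be the orthogonal projection of the $(j,\alpha)$ matrix unit onto the matrices with zero column sums. Then $|w_{j\alpha}|\le1$ and $\tilde c(x)=\sum_{j,\alpha}c_\alpha(A_j(x))\,w_{j\alpha}$. Lemma~\ref{lem:index}(i) gives $\sn{\tilde c}\le2ndL$.

Moving one object changes only two parts, so it changes $\tilde\tau_b$ by at most $\sqrt{2q}$ in norm. The vector $z_b$ is the nearest point to $2\tilde\tau_b/E$ in the unit ball, and the nearest-point map does not increase distances. Thus each of the $nq$ entries of $z_b$ has Lipschitz constant at most $2\sqrt{2q}/E$. Expanding $z_b$ in the $w_{j\alpha}$ gives $\sn{z_b}\le4\sqrt2\,nq^{3/2}/E$. By Lemma~\ref{lem:index}(ii) and (iii),
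\[ \sn y\le\frac{16ndL}{M}+(d+1)\Bigl(\frac{8L}{M}+\frac{4\sqrt2\,nq^{3/2}}{E}\Bigr)\le\frac14+\frac18+\frac{\sqrt2}4<1.\]

\emph{The partition.} By Lemma~\ref{lem:index}(iv), some $x$ has $|y(x)|<1$. Choose $a$ and $b\in\Gamma_a^d$ with $\operatorname{depth}_b(x)\ge M/2$. Since $|\tilde c(x)|<M/8$, every $c(A_j(x))$ lies between $b-W\one$ and $b-(3M/8)\one$, and $3M/8\ge L$. The component of $y(x)$ that belongs to $\Gamma_a$ equals $z_b(x)$. So $|z_b(x)|<1$, which means $|\tilde\tau_b(x)|<E/2$. This proves the second claim.
\end{proof}

\subsection{From balance to envy-freeness}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose the parameters in the following order:
\begin{gather*}
L=13n^3U,\qquad d=n+1,\qquad W=64nd(d+1)L,\qquad q=n(W+1),\\
E=16n(d+1)q^{3/2},\qquad s=\lceil qE\rceil+1,\qquad t=qs.
\end{gather*}
Then $q=O(n^7U)$ and $5n^3t=O(n^5q^{7/2})=O(n^{30}U^{7/2})$. It suffices to treat the case $m=nr+5n^3t$, since further objects can be set aside without changing $v$ on the remaining $r$-sets.

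Take $c$ from Proposition~\ref{prop:location} and append $|A|$ as coordinate $d$. For $b\in\Z^d$, let $I_b$ be the set of caps $\gamma$ with $b_i-W\le\gamma_i\le b_i$ for all $i\in N$. Let $\tau_b$ have the $q$ coordinates
\[ \tau_{b,i,e}(A)=\max\{\rho_A(\gamma):\gamma\in I_b,\ \gamma_i\ge b_i-e\}\qquad(i\in N,\ e=0,\dots,W).\]
These functions are integer-valued and $1$-Lipschitz. Proposition~\ref{prop:balance} yields a partition $A_1,\dots,A_n$ and a vector $b$.

The sizes of the parts lie in an interval of length $W\le n^2t$, and their average is $r+5n^2t$. So every part is regular. As $L\ge U$ and $t\ge(nW+1)s$, Lemma~\ref{lem:exact} applies to every part and the first $n$ coordinates of $b$. Each part therefore has a cap in $I_b$ of strength at least $s$.

Say that an integer $\lambda$ \emph{splits} the pair $(i,e)$ if $\tau_{b,i,e}(A_j)<\lambda\le\tau_{b,i,e}(A_{j'})$ for some $j,j'$. Each of the $q$ pairs is split by fewer than $E$ integers. Since $s>qE$, some $\lambda\in\{1,\dots,s\}$ splits no pair.

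Let $\gamma^j$ be the coordinatewise maximum of all caps in $I_b$ that have strength at least $\lambda$ in $A_j$. By Lemma~\ref{lem:caps}(ii), $\rho_{A_j}(\gamma^j)\ge\lambda$. Moreover,
\[ \gamma^j_i\ge b_i-e\quad\Longleftrightarrow\quad\tau_{b,i,e}(A_j)\ge\lambda.\]
The right-hand condition does not depend on $j$. Hence $\gamma^1=\dots=\gamma^n$, and Lemma~\ref{lem:caps}(i) gives an envy-free assignment.
\end{proof}

\section{Preferences over objects}

We now turn to the model of GAL, in which agent $i$ reports a weak order $\succsim_i$ over $O$. Agent $i$ \emph{SD-prefers} a bundle $B$ to a bundle $B'$ if, for every object $o$, the bundle $B$ contains at least as many objects $o'\succsim_i o$ as $B'$ does. For bundles of equal size, this holds exactly when there is a bijection that maps each object of $B'$ to a weakly preferred object of $B$.

An assignment is \emph{SD envy-free} if every agent SD-prefers her bundle to every other bundle. It is \emph{locally Pareto optimal} if no reassignment of the allocated objects is SD-preferred by all agents and strictly so by some agent.

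Algorithm~\ref{alg:objects} maintains a set $R$ of remaining objects and a number $w_i$ of objects owed to each agent. Let $\best_i(R)$ be the set of objects that $i$ likes best in $R$. For $S\subseteq N$, put
\[ \best_S(R)=\bigcup_{i\in S}\best_i(R),\qquad \operatorname{def}(S)=\sum_{i\in S}(w_i+1)-|\best_S(R)|.\]

\begin{algorithm}[h]
\caption{Envy-free assignment from weak orders over objects}\label{alg:objects}
\begin{algorithmic}[1]
\STATE $R\leftarrow O$; \ $w_i\leftarrow0$ and $p(i)\leftarrow\emptyset$ for all $i\in N$
\WHILE{$R\ne\emptyset$}
\STATE Choose $S\subseteq N$ that maximizes $\operatorname{def}(S)$
\IF{$\operatorname{def}(S)\le0$}
\STATE $w_i\leftarrow w_i+1$ for all $i\in N$ \quad (a \emph{round})
\ELSE
\STATE Add disjoint sets of $w_i$ objects from $\best_i(R)$ to the bundles $p(i)$, $i\in S$
\STATE $R\leftarrow R\setminus\best_S(R)$; \ $w_i\leftarrow0$ for all $i\in S$ \quad (a \emph{service} of $S$)
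\ENDIF
\ENDWHILE
\RETURN $p$
\end{algorithmic}
\end{algorithm}

\begin{example}
Consider three agents with the following classes, listed from best to worst:
\begin{align*}
\succsim_1&:\ \{o_1\},\ \{o_2,o_3,o_4\},\ \{o_5,o_6,o_7\}\\
\succsim_2&:\ \{o_1\},\ \{o_2,o_3,o_5\},\ \{o_4,o_6,o_7\}\\
\succsim_3&:\ \{o_6,o_7\},\ \{o_1,\dots,o_5\}.
\end{align*}
The set $\{1,2\}$ is served first, and $o_1$ goes to the contested pile. After two rounds, all agents are served. One possible outcome is $p(1)=\{o_2,o_4\}$, $p(2)=\{o_3,o_5\}$ and $p(3)=\{o_6,o_7\}$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:objects}]
\emph{Feasibility.} We claim that $\sum_{i\in S'}w_i\le|\best_{S'}(R)|$ always holds for all $S'\subseteq N$. By Hall's theorem, this makes every service possible. A round clearly preserves the claim. When $S$ is served, the inequality $\operatorname{def}(S\cup S')\le\operatorname{def}(S)$ gives
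\[ |\best_{S'}(R)\setminus\best_S(R)|\ge\sum_{i\in S'}(w_i+1)\qquad\text{for all }S'\subseteq N\setminus S.\]
So every agent outside $S$ keeps some of her top objects, and the claim is preserved. In particular, nothing is owed at the end. There are at most $m/n$ rounds and at most $m$ services, and each iteration can be carried out by maximum flow computations.

\emph{Size of the pile.} A service of $S$ leaves $|\best_S(R)|-\sum_{i\in S}w_i\le|S|-1$ objects unallocated. It also exhausts an indifference class of every member of $S$. Charge these objects to distinct members of $S\setminus\{1\}$. Each of the agents $2,\dots,n$ is then charged at most $k$ times.

\emph{Envy-freeness.} Let $R_\ell$ be the remaining set in round $\ell$. Until agent $i$ is next served, her top set only shrinks. The object owed to her for round $\ell$ therefore lies in $\best_i(R_\ell)$. Every other agent's object for that round lies in $R_\ell$. Matching objects round by round proves SD envy-freeness.

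\emph{Local Pareto optimality.} Suppose that all agents SD-prefer a reassignment $p'$ of the allocated objects. Then $|p'(i)|=|p(i)|$ for all $i$. So there is a permutation $\pi$ of the allocated objects that maps $p(i)$ onto $p'(i)$, with $\pi(o)\succsim_i o$ for all $o\in p(i)$.

An agent strictly prefers the objects she receives in a service to all objects that remain afterwards. Hence $\pi(o)$ is removed from $R$ no later than $o$. Since $\pi$ is a permutation, the two are always removed in the same service. It follows that $o\succsim_i\pi(o)$, so nobody gains strictly.

\emph{Tightness.} Let all agents have the same $k$ classes, each of size $-1$ modulo $n$. SD envy-freeness forces all agents to receive the same number of objects from each class. Thus at least $n-1$ objects of each class are left over.
\end{proof}

\section{Discussion}

We have shown that bounded resolution suffices for exact envy-freeness with a contested pile whose size is independent of the number of objects. Theorem~\ref{thm:main} has the following consequences for cardinal utilities.

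\begin{corollary}\label{cor:util}
Let $n\ge2$ agents have arbitrary utility functions $u_i$ on the subsets of $O$.
\begin{enumerate}
\item[(i)] If the $u_i$ are integer-valued and $U$-Lipschitz for an integer $U\ge1$, then some envy-free assignment leaves $O(n^{30}U^{7/2})$ objects unallocated.
\item[(ii)] If the $u_i$ are real-valued and $1$-Lipschitz, and $0<\varepsilon\le1$, then some assignment with $u_i(p(i))>u_i(p(j))-\varepsilon$ for all $i,j$ leaves $O(n^{30}\varepsilon^{-7/2})$ objects unallocated.
\end{enumerate}
In both cases all bundles have the same size.
\end{corollary}
\begin{proof}
On bundles of any fixed size, the order induced by $u_i$ in (i) has resolution at most $2U$. In (ii), the order induced by $\lfloor u_i/\varepsilon\rfloor$ has resolution at most $\lceil2/\varepsilon\rceil$. Apply Theorem~\ref{thm:main} with the largest admissible $r$. If no $r\ge1$ is admissible, the empty assignment meets the bound.
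\end{proof}

Some dependence on both $n$ and $U$ is unavoidable. This follows from the standard colouring of Kneser hypergraphs (see Alon, Frankl, and Lov\'asz, 1986).

\begin{proposition}\label{prop:lower}
For all $n\ge2$, $U\ge1$ and $m\ge U(n-1)$, there are identical preferences of resolution at most $U$ under which every envy-free assignment leaves at least $U(n-1)$ objects unallocated.
\end{proposition}
\begin{proof}
Fix disjoint blocks $O_1,\dots,O_U$ of $n-1$ objects each. The utility of a bundle is the largest index of a block that it meets, or $0$ if it meets none. In an envy-free assignment, all $n$ bundles have the same utility. No block can meet $n$ disjoint bundles, so this utility is $0$ and no object of any block is allocated.
\end{proof}

The gap between the two bounds is large. It would be interesting to know whether $O(nU)$ spare objects always suffice, as the case of preferences over objects suggests. Theorem~\ref{thm:main} also says nothing about Pareto optimality. Finally, we do not know whether its assignment can be found with polynomially many comparisons of bundles when $n$ and $U$ are fixed.

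\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item N. Alon, P. Frankl, and L. Lov\'asz (1986). The chromatic number of Kneser hypergraphs. \emph{Transactions of the AMS} 298, 359--370.
\item H. Aziz (2014). A generalization of the AL method for fair allocation of indivisible objects. arXiv:1409.6765.
\item H. Aziz, I. Schlotter, and T. Walsh (2016). Control of fair division. \emph{Proceedings of IJCAI}.
\item R. P. Boas (1954). \emph{Entire Functions}. Academic Press.
\item A. Bogomolnaia and H. Moulin (2001). A new solution to the random assignment problem. \emph{Journal of Economic Theory} 100, 295--328.
\item S. J. Brams, D. M. Kilgour, and C. Klamler (2014). Two-person fair division of indivisible items: an efficient, envy-free algorithm. \emph{Notices of the AMS} 61, 130--141.
\item J. Brustle, J. Dippel, V. V. Narayan, M. Suzuki, and A. Vetta (2020). One dollar each eliminates envy. \emph{Proceedings of ACM EC}.
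\item B. R. Chaudhury, T. Kavitha, K. Mehlhorn, and A. Sgouritsa (2021). A little charity guarantees almost envy-freeness. \emph{SIAM Journal on Computing} 50, 1336--1358.
\item B. Dorn, R. de Haan, and I. Schlotter (2021). Obtaining a proportional allocation by deleting items. \emph{Algorithmica} 83, 1559--1603.
\item M. Dupr\'e la Tour and K. Fujii (2025). Discrepancy and fair division for non-additive valuations. arXiv:2509.16802.
\item J. Gan, W. Suksompong, and A. A. Voudouris (2019). Envy-freeness in house allocation problems. \emph{Mathematical Social Sciences} 101, 104--106.
\item M. Gromov and H. B. Lawson (1980). Spin and scalar curvature in the presence of a fundamental group I. \emph{Annals of Mathematics} 111, 209--230.
\item I. Haviv (2023). The chromatic number of Kneser hypergraphs via consensus division. arXiv:2311.09016.
\item A. Hollender, P. Manurangsi, R. Meka, and W. Suksompong (2025). Discrepancy beyond additive functions with applications to fair division. arXiv:2509.09252.
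\item H. Huang (2019). Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. \emph{Annals of Mathematics} 190, 949--955.
\item A.-K. Katta and J. Sethuraman (2006). A solution to the random assignment problem on the full preference domain. \emph{Journal of Economic Theory} 131, 231--250.
\item L. Lov\'asz (1978). Kneser's conjecture, chromatic number, and homotopy. \emph{Journal of Combinatorial Theory, Series A} 25, 319--324.
\item M. \"Ozaydin (1987). Equivariant maps for the symmetric group. Preprint, University of Wisconsin--Madison.
\item B. Tao, X. Wu, Z. Yu, and S. Zhou (2023). On the existence of EFX (and Pareto-optimal) allocations for binary chores. arXiv:2308.12177.
\end{list}

\end{document}
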